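\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newcommand{\Ot}{\widetilde O}

\title{Self-Excited Sharpness Oscillations in Deep Linear Networks:\\ Dense Bands, a Sawtooth Law, and a Critical Spectral Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On data with a power-law spectrum, the sharpness of a network at the edge of stability has been seen to fill dense bands with long-range correlations, instead of following a period-doubling cascade. We derive such bands from the training equations. We study scalar-output linear networks of any depth and width, initialized with a zero first layer, orthogonal upper layers and sharpness below $2/\eta$. The $d$ input variances decay as $k^{-a}$ with $a>1$, and the label coefficients are Gaussian with variances proportional to $k^{-\nu}$, $0\le\nu<1$. Independent random labels are the case $\nu=0$. Gradient descent runs at a fixed learning rate $\eta$, with a vanishing label jitter, in a specified polynomial range, that stands in for round-off. As $d\to\infty$ we determine the sharpness trajectory over any fixed multiple of the time $T$ needed to reach the edge. We prove that (i) the sharpness rises to $2/\eta$ along a deterministic curve, (ii) it then follows a sawtooth of period $\asymp\sqrt{T\log T}$ that fills a band uniformly, (iii) the width of the band is given by an explicit formula, and (iv) there is a depth-independent phase transition. The band is self-sustained if $(1-\nu)/a>\log_2(9/8)$, and it collapses if the reverse strict inequality holds. For random labels the critical exponent is $a_c\approx5.885$.
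\end{abstract}

\section{Introduction}

Gradient descent (GD) with learning rate $\eta$ tends to raise the top eigenvalue $\lambda^H$ of the loss Hessian, the sharpness, until it is close to $2/\eta$. Training then continues at this edge of stability (EoS) \cite{cohen}. The sharpness does not sit still there, and its fluctuations are much less understood than its mean.

Kalra, He and Barkeshli \cite{kalra} found two kinds of fluctuation. A two-layer linear network trained on one example, the UV model, goes through a period-doubling cascade as $\eta$ grows. So do linear networks trained on random inputs with a flat spectrum. On image data the picture changes: the sharpness fills dense bands and is correlated over long times. They reproduced this second behavior with a linear network and random labels, simply by giving the inputs a power-law spectrum. The UV model does not show it, and they left its explanation open.

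We explain this behavior in a high-dimensional model built on their power-law dataset. Training never runs out of slowly learned directions, and these directions play two roles. Those still being fitted push the sharpness up. Those already fitted act as friction on its fluctuations. A discrete gradient step also feeds energy into the fluctuations, at a rate proportional to the push. For a power law, the ratio of push to friction tends to a constant fixed by the exponent. The exponent therefore decides whether the fluctuations die out or sustain themselves.

\textbf{Our Contributions.}
All results concern the setting of Section~\ref{sec:setup}: linear networks with one output, a zero first layer and orthogonal upper layers at initialization, Gaussian label coefficients, and a vanishing label jitter. Section~\ref{sec:fixed} identifies the balance between push and friction through a fixed point analysis. Section~\ref{sec:main} contains the main theorem, Result~\ref{res:main}. It follows GD from initialization, through progressive sharpening, and then through order $\sqrt{T/\log T}$ oscillations at the EoS, with no assumption on the trajectory. It gives the waveform, period and amplitude of the oscillations, including constants. Its corollaries are: (i) a uniformly filled band, (ii) correlations that persist over a diverging number of steps, and (iii) a sharp transition between sustained and collapsing bands.

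\textbf{Related Works.}
Damian et al.\ \cite{damian} explained self-stabilization by a conservative Lotka--Volterra system. The leading part of our energy is their conserved quantity. Our question lies one order further, where this energy is created or lost. Central flows \cite{central} average the fluctuations away. Berthier \cite{berthier} derived them by a multiple-scale expansion, whose three time scales also appear here. Regis and Chewi \cite{regis} linearized the self-stabilization loop to predict its period and decay rate in experiments. They and Marion \cite{marion} use a noise floor to model the onset of the EoS, which motivates our jitter. Without such a floor, slow passage through an instability is delayed \cite{neishtadt,baesens}.

Among rigorous results, the closest is that of Liu et al.\ \cite{liu}. They treat two input features, one of them uninformative, with a clipped update. They bound the sharpness within constant factors of $2/\eta$ and exhibit a cycle of sharpening and self-stabilization. Convergence to period-two orbits is known near flat minima \cite{macdonald,macdonald2} and for rank-one factorization \cite{moon}, and chaos is known for scalar factorization \cite{liang}. Bordelon et al.\ \cite{bordelon} studied kernel growth on power-law data without the stability constraint. To our knowledge, no earlier work proves a limit law for persistent EoS fluctuations, or finds a critical spectral exponent for them. The reduction of orthogonally initialized networks that we use goes back to Saxe et al.\ \cite{saxe}. Averaging over cycles and reflection at a barrier are classical tools.

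\section{Notations and Preliminaries}\label{sec:setup}

\textbf{Network:}
Let $f(\bm x)=W_{m+1}\cdots W_1\bm x$ have scalar output, constant hidden width and $m\ge1$ layers above the first. At initialization $W_1=0$, the matrices $W_2,\dots,W_m$ are $v_0$ times orthogonal matrices, and the row $W_{m+1}$ has norm $v_0>0$. The loss is half the mean squared error on $P$ examples $(X,\bm y)$ in $d\le P$ dimensions. Put $\Sigma=X^\top X/P$ and $b=\Sigma^{-1/2}X^\top\bm y/P$, and use the eigenbasis of $\Sigma$.

Define the unit vectors $e_m=W_{m+1}^\top/v_0$ and $e_{l-1}=W_l^\top e_l/v_0$ at initialization, and put $e_{m+1}=1$. By induction on time, the gradient of $W_l$ is a multiple of $e_le_{l-1}^\top$ for $l\ge2$, with the same coefficient for all these layers, and $W_1=e_1u^\top$ for some vector $u$. Thus each upper layer acts along this chain by a common scalar $v$. With
\[
\phi=v^m,\qquad z=\Sigma^{1/2}u,\qquad r=\phi z-b,
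\]
the loss is $\frac12|r|^2$ plus a constant. We call $\phi$ the gain.

We multiply all weights by $\eta^{1/(2m)}$ and all labels by $\eta^{(m+1)/(2m)}$. The learning rate becomes $1$ and the sharpness becomes $\eta\lambda^H$. These units are used from now on.

\textbf{Data:}
Fix $a>1$, $0\le\nu<1$ and $\kappa_0>0$. The eigenvalues of $\Sigma$ are $\sigma_k=s_kk^{-a}$, where $1=s_1\ge\dots\ge s_d>0$ and $s_{\lfloor\sqrt d\rfloor}\to1$ as $d\to\infty$. The label coefficients are independent:
\[
b_k\sim\mathcal N(0,\varepsilon_k^2),\qquad \varepsilon_k=\varepsilon k^{-\nu/2},\qquad \varepsilon^2=\kappa_0d^{\nu-1}.
\]
The total label energy is then of order one. Independent Gaussian labels with $d/P$ constant give $\nu=0$. The inputs of \cite{kalra} are Gaussian matrices whose $k$th singular value is multiplied by $k^{-B_x}$. For $d/P$ constant and $B_x>1/2$, they satisfy our assumption in probability with $a=2B_x$, once $\sigma_1$ is normalized to $1$. Define the exponent $\gamma$ and the time scale $T\to\infty$ by
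\[
\gamma=\frac{1-\nu}{a}\in(0,1),\qquad \varepsilon^2T^{1+\gamma}=1-\nu .
\]

\textbf{Training:}
At step $t$ we replace $b$ by $b+\iota\xi_t$, where the $\xi_t\sim\mathcal N(0,I_d)$ are independent and
\[
\iota=T^{-A},\qquad \tfrac32<A\le\tfrac74 .
\]
This is the effect of independent Gaussian errors in the labels or in the computed residuals. It preserves the chain structure, and GD becomes
\begin{equation}\label{eq:gd}
z_{t+1}=z_t-\phi_t\Sigma(r_t-\iota\xi_t),\qquad
v_{t+1}=v_t-v_t^{m-1}\langle z_t,r_t-\iota\xi_t\rangle .
\end{equation}
We start from $z_0=0$ and $\phi_0^2=c$, with $c\in(0,2)$ fixed. In the original units this is $\eta=(c+o(1))/\lambda_0^H$. Sharpness always refers to the unperturbed loss, as a function of all the weights. We write
\[
\phi_*=\sqrt2,\qquad G(\phi)=m\phi^{2-2/m},\qquad G_*=G(\phi_*).
\]

\section{Fixed Point Analysis at the Edge}\label{sec:fixed}

If $\Sigma=I$, $m=1$ and there is no jitter, $z$ stays parallel to $b$ and \eqref{eq:gd} is the UV model. A decaying spectrum separates the coordinates. The coordinate $z_1$ oscillates, while most of the others move slowly.

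To see the consequence, drop the jitter, set $b_1=0$ and freeze $z_2,\dots,z_d$. Let
\[
q=z_1^2,\qquad Z=\sum_{k\ge2}z_k^2,\qquad \alpha=\sum_{k\ge2}z_k\Big(\frac{b_k}{\phi_*}-z_k\Big).
\]
Then \eqref{eq:gd} reduces to a planar map:
\[
\phi'=\phi-G(\phi)F+O(F^2),\qquad q'=(\phi^2-1)^2q,\qquad F=\phi(q+Z)-\phi_*(\alpha+Z).
\]
For $\alpha>0$ it has the fixed point $(\phi_*,\alpha)$, which is the period-two orbit $z_1=\pm\sqrt\alpha$. The Jacobian there is
\[
\begin{pmatrix}1-G_*(\alpha+Z)&-G_*\phi_*\\ 4\phi_*\alpha&1\end{pmatrix}.
\]
Its trace and determinant give the following criterion.

\begin{result}\label{res:local}
If $G_*(\alpha+Z)^2<32\alpha$, the multipliers of the fixed point are complex conjugates with squared modulus $1+G_*(7\alpha-Z)$. The period-two orbit of the frozen system is therefore stable if $7\alpha<Z$ and unstable if $7\alpha>Z$.
\end{result}

Let $\hat f=\phi_*(z_k)_{k\ge2}$ be the prediction. The instability condition reads $\langle\hat f,b\rangle>\frac87|\hat f|^2$. In words, oscillations grow when the prediction would fit the labels best after being scaled up by more than $8/7$. The instability is a slow rotation, not a period doubling.

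This calculation only suggests the answer. In actual training $b_1\neq0$, no coordinate is frozen, and the trajectory never comes near the fixed point on the scale of its own oscillations. The next section treats the actual dynamics.

\section{Understanding Sharpness Dynamics on Power-Law Data}\label{sec:main}

\subsection{The Limit Flow}

Let $\tau=t/T$ and $\mu(ds)=\gamma s^{-1-\gamma}ds$ on $(0,\infty)$. The function $\zeta(s,\tau)$ below describes $z_k/b_k$ for directions with $\sigma_k=s/T$. Define
\begin{equation}\label{eq:flow}
\partial_\tau\zeta=s\phi(1-\phi\zeta),\quad \zeta(s,0)=0,\qquad
\alpha(\tau)=\int\zeta\Big(\frac1\phi-\zeta\Big)d\mu,\qquad Z(\tau)=\int\zeta^2d\mu .
\end{equation}
The gain starts at $\phi(0)=\sqrt c$ and solves $\dot\phi=G(\phi)\phi\,\alpha$ until the time $\tau_0$ at which it reaches $\phi_*$. Afterwards $\phi(\tau)=\phi_*$. Appendix~\ref{app:flow} shows that $\alpha>0$ for $\tau>0$ and that $\tau_0<\infty$. For $\tau\ge\tau_0$ put
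\begin{equation}\label{eq:Phi}
\Phi(\tau)=\frac{2G_*}3\int_{\tau_0}^\tau(7\alpha-Z)\,d\tau'-\frac13\log\alpha(\tau),\qquad
\Theta(\tau)=\exp\Big(\Phi(\tau)-\max_{[\tau_0,\tau]}\Phi\Big).
\end{equation}
Finally, define a half-width and a period by
\[
h(\tau)=\sqrt{8(A-1)\,G_*\,\alpha(\tau)\,\Theta(\tau)\,\frac{\log T}{T}},\qquad
p(\tau)=\frac{T\,h(\tau)}{2G_*\alpha(\tau)} .
\]

\subsection{The Sawtooth Law}

\begin{result}\label{res:main}
In the setting of Section~\ref{sec:setup}, fix $\tau_1>\tau_0$ and let $d\to\infty$. The following statements hold with probability tending to one, with uniform error terms.

(i) \emph{Progressive sharpening.} For $t\le\tau_1T$ we have $\eta\lambda^H_t=\phi(t/T)^2+o(1)$. The function $\phi$ is strictly increasing on $[0,\tau_0]$.

(ii) \emph{Sawtooth.} There are times $t_1<t_2<\cdots$, starting at $(\tau_0+o(1))T$ and continuing past $\tau_1T$, such that
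\[
t_{n+1}-t_n\asymp\sqrt{T\log T},\qquad h_n:=\eta\lambda^H_{t_n}-2\asymp\sqrt{\log T/T}.
\]
For $t_n\le t\le t_n+\sqrt T$ we have $|\eta\lambda_t^H-2|\le(1+o(1))h_n$. For $t_n+\sqrt T\le t\le t_{n+1}$,
\[
\eta\lambda^H_t-2=-h_n+4G_*\,\alpha(t_n/T)\,\frac{t-t_n}{T}+o(h_n).
\]

(iii) \emph{Width.} For all but a vanishing fraction of the indices $n$,
\[
h_n=(1+o(1))\,h(t_n/T),\qquad t_{n+1}-t_n=(1+o(1))\,p(t_n/T).
\]
\end{result}

The proof is in Appendix~\ref{app:proof}. Between two drops of the sharpness, the oscillation along the top eigenvector decays to a polynomially small amplitude and grows back. Let $\Lambda$ be the logarithmic depth of this dip. A cubic correction of the Lotka--Volterra energy shows that $\dot\Lambda=\dot\Phi\,\Lambda$. The coefficient $7\alpha-Z$ of Result~\ref{res:local} thus also governs these strongly nonlinear cycles. The jitter acts as a reflecting barrier at $\Lambda=(2A-2)\log T$, which produces the running maximum in \eqref{eq:Phi}. It limits the band rather than drives it, since a smaller jitter gives a wider band.

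\subsection{Dense Bands and Long-Range Correlations}

\begin{corollary}\label{cor:band}
Let $x_t=(\eta\lambda^H_t-2)/h(t/T)$, and let $I$ be the set of steps in $[\tau T,\tau'T]$, where $\tau_0<\tau<\tau'$ are fixed. Then, in probability, the empirical distribution of $(x_t)_{t\in I}$ converges to the uniform distribution on $[-1,1]$. For every fixed $u\ge0$ with fractional part $\{u\}$,
\[
\frac1{|I|}\sum_{t\in I}x_t\,x_{t+\lfloor u\,p(t/T)\rfloor}\ \longrightarrow\ \frac13\big(1-6\{u\}(1-\{u\})\big).
\]
\end{corollary}

\begin{proof}
All cycles have comparable lengths and heights. For any fixed $j$, all but a vanishing fraction of the blocks of $j$ consecutive cycles satisfy (iii). On such a block $x_t$ is, up to $o(1)$ and outside a vanishing fraction of the steps, a sawtooth from $-1$ to $1$ with period $p$. The stated limits are the distribution and the autocorrelation of that sawtooth.
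\end{proof}

The sharpness thus fills an interval, and its correlations extend over order $\sqrt{T\log T}$ steps. These are the two features that separate power-law from flat spectra in \cite{kalra}.

\subsection{The Phase Diagram of the Band}

\begin{corollary}\label{cor:phase}
Let $\gamma_c=\log_2(9/8)$. For every depth, every $c\in(0,2)$ and every $A\in(\frac32,\frac74]$:

(i) If $\gamma>\gamma_c$, then $\Theta(\tau)=1$ for all large $\tau$. The band is self-sustained, and its width grows like $\tau^{\gamma/2}$.

(ii) If $\gamma<\gamma_c$, the band collapses. As $\tau\to\infty$,
\[
\log\Theta(\tau)\sim-\frac{G_*2^\gamma\,\Gamma(1-\gamma)\,(9-2^{3+\gamma})}{3(1+\gamma)}\;\tau^{1+\gamma}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:flow}, $7\alpha-Z\sim\frac12\Gamma(1-\gamma)(2^{3+\gamma}-9)(2\tau)^\gamma$ and $\dot\alpha/\alpha=O(1/\tau)$. In case (i), $\Phi$ eventually increases to $+\infty$. In case (ii), $\Phi$ is bounded above, and we integrate its derivative.
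\end{proof}

For random labels the band is sustained when $1<a<a_c$ and collapses when $a>a_c$, where $a_c=1/\gamma_c\approx5.885$. The power-law experiment of \cite{kalra} has $a=2$, well inside the sustained phase.

\section{Discussion}

In this model, dense bands are self-excited relaxation oscillations. They need neither a nonlinearity nor several eigenvalues at the edge. A single unstable direction suffices, provided the slowly learned directions supply more push than friction.

The result has limits. The network is linear, has one output and starts with a zero first layer, so there is no early sharpness reduction. The experiments of \cite{kalra} use random initialization and finite $d$, and the theorem is not a statement about those particular runs. The labels are spread over many directions, so targets concentrated on a few leading directions are not covered. The limit $d\to\infty$ is taken before $\tau\to\infty$, and we do not treat $\gamma=\gamma_c$. The range of $A$ comes from our error estimates, and we make no claim about exact arithmetic. Multiple outputs, which can bring several coupled oscillators to the edge, are the natural next case.

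\appendix

\section{Properties of the Limit Flow}\label{app:flow}

\begin{lemma}\label{lem:flow}
The limit flow is well defined, $\alpha(\tau)>0$ for $\tau>0$, and $\tau_0<\infty$. The function $\alpha$ is $C^1$ on $[\tau_0,\infty)$. As $\tau\to\infty$,
\[
\alpha\sim\tfrac12\Gamma(1-\gamma)(2^\gamma-1)(2\tau)^\gamma,\qquad
Z\sim\tfrac12\Gamma(1-\gamma)(2-2^\gamma)(2\tau)^\gamma,\qquad \dot\alpha=O(\tau^{\gamma-1}).
\]
\end{lemma}

\begin{proof}
Consider bounded times and gains in a compact subset of $(0,\infty)$. Then $0\le\zeta\le C\min(1,s)$, and $\zeta$ depends on the path of $\phi$ with Lipschitz constant $C\min(1,s)$ in the supremum norm. Since $\min(1,s)$ is $\mu$-integrable, Picard iteration gives existence and uniqueness.

Use the time variable $\theta=\int\phi^2d\tau$, and put $R=\zeta-1/\phi$. Then
\[
\zeta(s/\theta)=\int_0^1\frac{se^{-s(1-u)}}{\phi(u\theta)}\,du,\qquad
e^{s\theta}R=-\frac1{\phi(0)}-\int_0^\theta e^{s\theta'}\,d\Big(\frac1{\phi(\theta')}\Big).
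\]
Suppose that $\phi\to\bar\phi\in(0,\infty)$, either as $\theta\to0$ or as $\theta\to\infty$. The first formula, dominated convergence and $\int(1-e^{-s})d\mu=\Gamma(1-\gamma)$ give
\begin{equation}\label{eq:asym}
\alpha\sim\bar\phi^{-2}\Gamma(1-\gamma)(2^\gamma-1)\theta^\gamma,\qquad
Z\sim\bar\phi^{-2}\Gamma(1-\gamma)(2-2^\gamma)\theta^\gamma .
\end{equation}
In particular $\alpha>0$ for small $\tau>0$.

Suppose that $\alpha=-\int\zeta R\,d\mu$ has a first positive zero. Up to that time $\phi$ is nondecreasing, so $e^{s\theta}R$ is nondecreasing in $s$, and it is negative near $s=0$. Since $\zeta>0$, the function $R$ changes sign exactly once, at some $s_0$. Moreover $\dot\phi=0$ at that time. Hence
\[
\frac{d\alpha}{d\theta}=\int sR(R+\zeta)\,d\mu=\int sR^2\,d\mu+\int(s-s_0)\zeta R\,d\mu>0,
\]
which is impossible at a first zero. Differentiation under the integral is justified by $s|R|\le C\min(1,s)$.

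If $\tau_0$ were infinite, $\phi$ would increase to a finite limit. Then \eqref{eq:asym} would give $\dot\phi\to\infty$, a contradiction. For $\tau\ge\tau_0$ we have $\dot\alpha=2\int sR(R+\zeta)d\mu$ and $|R|\le C\min(1,1/s)e^{-2s(\tau-\tau_0)}$. Together with \eqref{eq:asym}, this proves the remaining claims.
\end{proof}

\section{Proof of the Sawtooth Law}\label{app:proof}

\subsection{Conventions and basic estimates}

We work on $t\le(\tau_1+1)T$ and put $\delta=\min\{\gamma/2,A-3/2\}\in(0,\frac14]$. Constants may depend on $a,\nu,\kappa_0,m,c,A,\tau_1$. The notation $\Ot$ also hides powers of $\log T$. A prime denotes the next step, and $\Delta$ the increment. Note that $\varepsilon\asymp T^{-1/2-\gamma/2}$ and $\iota\le T^{-3/2-\delta}$.

Since $d$ is polynomial in $T$, with probability $1-o(1)$ we have, for all $k$ and $t$,
\[
|b_k|\le\varepsilon_k\log T,\qquad |\xi_{t,k}|\le\log T,\qquad |\langle z_t,\xi_t\rangle|\le|z_t|\log T .
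\]
Pathwise estimates are made on this event. With $m_k=\min(1,\sigma_kT)$, comparison with integrals gives
\begin{equation}\label{eq:sums}
\sum_k\varepsilon_k^2\min(1,\sigma_kn)\le\frac CT\Big(\frac nT\Big)^\gamma\quad(n\ge1),\qquad \sum_k(\varepsilon_k+\iota)m_k\le C .
\end{equation}

Let $\rho=z_1-b_1/\phi$, and let $t_0$ be the first time with $\phi^2\ge2$. We stop the run at the first violation of
\begin{equation}\label{eq:region}
\phi^2\ge c/2,\ \ |\rho|\le T^{-1/2-\delta/2}\quad(t\le t_0);\qquad
|\rho|,\ |\phi^2-2|\le T^{-1/2}\log T\quad(t>t_0).
\end{equation}
Two more stopping rules are added in Appendix~\ref{app:cycles}. All estimates are proved up to the stopping time, and they will show that with probability $1-o(1)$ the run is never stopped.

\textbf{Stable directions.}
Let $k\ge2$. Since $\sigma_k\le2^{-a}<\frac12$, we have $0\le1-\phi^2\sigma_k\le1-c\sigma_k/2$. Define $\zeta_0(\sigma)=0$ and $\zeta'=(1-\phi^2\sigma)\zeta+\phi\sigma$. Then
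\begin{equation}\label{eq:zk}
z_{t,k}=b_k\zeta_t(\sigma_k)+\Ot(\iota m_k),\qquad 0\le\zeta_t(\sigma_k)\le Cm_k .
\end{equation}
By \eqref{eq:sums}, both $|z|^2$ and $g:=\sum_{k\ge2}z_kr_k$ are $\Ot(1/T)$. Therefore
\begin{equation}\label{eq:phi}
\Delta\phi=-G(\phi)F+O(F^2),\qquad F=\phi\rho^2+b_1\rho+g+\Ot(\iota T^{-1/2})=\Ot(1/T).
\end{equation}
The difference $\zeta-1/\phi$ is multiplied at each step by $1-\phi^2\sigma$ and forced by $-\Delta(1/\phi)$. Fix $\theta_0=\tau_0/2$. For $t\ge\theta_0T$ it follows that $\sigma_k|r_k|=\Ot(\varepsilon_km_k/T+\sigma_k\iota)$. The same bound holds for $|\Delta z_k|$. Hence
\begin{equation}\label{eq:dg}
\Delta g=\Ot(T^{-2}+\varepsilon\iota)=\Ot(T^{-2})\qquad(t\ge\theta_0T).
\end{equation}

\textbf{Sharpness.}
The $W_1$ block of the Hessian is $\phi^2e_1e_1^\top\otimes\Sigma$, with top eigenvalue $\phi^2$. The blocks coupling $W_1$ to the upper layers have norm $O(|z|+|\Sigma^{1/2}r|)=\Ot(T^{-1/2})$. The remaining blocks have norm $O(|z|^2+|\langle z,r\rangle|)=\Ot(1/T)$. A Schur complement gives
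\begin{equation}\label{eq:sharp}
\eta\lambda^H=\phi^2+\Ot(1/T).
\end{equation}

\textbf{Top direction.}
From \eqref{eq:gd},
\begin{equation}\label{eq:rho}
\rho'=(1-\phi^2)\rho-b_1\Delta(1/\phi)+\phi\iota\xi_{t,1},\qquad \Delta(1/\phi)=G(\phi)F/\phi^2+O(F^2).
\end{equation}
The part of the forcing that comes from $g$ varies slowly. We remove it by setting
\[
X_t=(-1)^t\big(\rho_t+b_1G(\phi_t)g_t/\phi_t^4\big),\qquad q_t=X_t^2 .
\]
The correction to $\rho$ is $\Ot(\varepsilon/T)$, and its increment is $\Ot(\varepsilon T^{-2})$ by \eqref{eq:dg}. The terms $\phi\rho^2+b_1\rho$ of $F$ contribute $\Ot(T^{-1-\delta})|\rho|$ to \eqref{eq:rho}. All other errors are $\Ot(\varepsilon T^{-2}+\iota/T)$. Since $A\le7/4$, we obtain for $t\ge\theta_0T$
\begin{equation}\label{eq:X}
X'=\big(\phi^2-1+\Ot(T^{-1-\delta})\big)X+\phi\iota\tilde\xi_t+\Ot(\iota T^{-3/4-\delta}),
\end{equation}
where the $\tilde\xi_t=(-1)^{t+1}\xi_{t,1}$ are independent standard Gaussians.

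\subsection{Progressive sharpening}

Let $\mu_T=T\sum_{k\ge2}b_k^2\delta_{T\sigma_k}$. For each $s>0$, the mean of $\mu_T(s,\infty)$ tends to $s^{-\gamma}$, because $T^{1/a}=o(\sqrt d)$. Its variance is $O(T^{-\gamma})$. Also $\limsup_T\mathbb E\int_{s\notin[1/K,K]}\min(1,s)\,d\mu_T\to0$ as $K\to\infty$. Thus integrals against $\mu_T$ converge in probability to integrals against $\mu$. The convergence is uniform over families that are bounded by $C\min(1,s)$ and equicontinuous on compact sets.

For $t\le t_0$, equations \eqref{eq:region}--\eqref{eq:phi} give
\[
T\Delta\phi=G(\phi)\int\zeta_t(s/T)\big(1-\phi\zeta_t(s/T)\big)\,d\mu_T+o(1).
\]
In particular $|\Delta\phi|\le C/T$. For bounded $s$, the recursion for $\zeta_t(s/T)$ is the Euler scheme for \eqref{eq:flow}. The Lipschitz bound in Lemma~\ref{lem:flow} and Gronwall's inequality show that $\phi_t$ follows the limit flow up to $o(1)$. Since $\alpha>0$, we also have $\Delta\phi\ge c'/T$ for $\theta_0T\le t<t_0$.

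We now check the condition on $\rho$. For $t\le\theta_0T$, the factor $|1-\phi^2|$ is bounded away from $1$. So \eqref{eq:rho} gives $\rho_t=\Ot(\varepsilon e^{-c't}+\varepsilon/T+\iota)$. For $\theta_0T\le i<t\le t_0$, the lower bound on $\Delta\phi$ gives $\prod_{i\le j<t}|1-\phi_j^2|\le Ce^{-c'(t-i)^2/T}$. These products have sum $O(\sqrt T)$ over $i$. Therefore \eqref{eq:X} gives
\begin{equation}\label{eq:entry}
X_t=\Ot(\iota\sqrt T)\qquad(\theta_0T\le t\le t_0).
\end{equation}
The run is thus not stopped by time $t_0$, and $t_0/T\to\tau_0$.

For $t\ge t_0$ and $k\ge2$, let $\bar z_k$ start from $z_{t_0,k}$ and evolve with gain $\phi_*$ and no jitter. Put
\[
Z_t=|\bar z_t|^2,\qquad \alpha_t=\langle\bar z_t,b\rangle/\phi_*-Z_t .
\]
These sequences are determined at time $t_0$. Uniformly for $\tau\in[\tau_0,\tau_1+1]$ and $t=(\tau+o(1))T\ge t_0$,
\begin{equation}\label{eq:ref}
T\alpha_t\to\alpha(\tau),\qquad TZ_t\to Z(\tau),\qquad T^2\Delta\alpha_t\to\dot\alpha(\tau).
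\end{equation}
Indeed, each quantity is an integral against $\mu_T$, up to a jitter term that is $\Ot(T\iota)$ or $\Ot(T^2\varepsilon\iota)$ and so tends to zero. The third integrand is dominated because $|\Delta\phi|\le C/T$ implies $s\,|\zeta_{t_0}(s/T)-1/\phi_*|\le C\min(1,s)$ for $s\le T\sigma_2$.

\subsection{The energy balance}

From now on $t\ge t_0$. Let $\psi^0=2\log(\phi^2-1)$. Define the smooth function $\mathcal N$ near $0$ by $\mathcal N(\psi^0)=\phi\,G(\phi)\,d\psi^0/d\phi$, and put $N=\mathcal N(0)=8G_*$. Set
\[
\psi=\psi^0-\frac{N}{2\phi_*}b_1\rho,\qquad D=q-\alpha_t,\qquad \omega_t=\frac{\alpha_t+Z_t}8 .
\]
Then $\psi=\Ot(T^{-1/2})$ and $\psi-\psi^0=\Ot(T^{-1-\delta})$. By \eqref{eq:sharp} and \eqref{eq:X},
\begin{equation}\label{eq:q}
\eta\lambda^H-2=\psi/2+\Ot(1/T),\qquad q'=qe^{\psi}+\Ot(T^{-2-\delta}).
\end{equation}
Define the energy
\[
\mathcal E=\int_0^\psi\frac{u\,du}{\mathcal N(u)}+q+\frac{\psi D}2+\frac{\psi^3}{3N}.
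\]

\begin{lemma}\label{lem:energy}
Up to the stopping time,
\begin{align}
\Delta\psi&=-\mathcal N(\psi)(D+\omega_t\psi)+\Ot(T^{-3/2-\delta}),\label{eq:psi}\\
\Delta\mathcal E&=\alpha_t\psi+\tfrac18(7\alpha_t-Z_t)\psi^2+\Ot(T^{-2-\delta}).\label{eq:E}
\end{align}
\end{lemma}

\begin{proof}
We first prove both formulas with $\delta$ replaced by $0$, and then improve the error. The deviation $\epsilon_k=z_k-\bar z_k$ starts at zero and satisfies
\begin{equation}\label{eq:dev}
\epsilon_k'=(1-2\sigma_k)\epsilon_k-\sigma_k(\phi-\phi_*)\big[(\phi+\phi_*)z_k-b_k\big]+\sigma_k\phi\iota\xi_{t,k}.
\end{equation}
Hence $\epsilon_k=\Ot\big((\varepsilon_kT^{-1/2}+\iota)m_k\big)$. Let $\bar g=\phi Z_t-\phi_*(\alpha_t+Z_t)$ be the value of $g$ with $z$ replaced by $\bar z$. By \eqref{eq:sums}, $g-\bar g=\Ot(T^{-3/2})$.

Since $\phi_*/\phi=1-\psi^0/8+\Ot(1/T)$ and $\rho^2=q+\Ot(T^{-2})$, equation \eqref{eq:phi} gives
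\[
\Delta\psi^0=-\mathcal N(\psi)(D+\omega_t\psi)-\frac N{\phi_*}b_1\rho+O(|g-\bar g|)+\Ot(T^{-3/2-\delta}).
\]
By \eqref{eq:rho}, $b_1(\rho'+\rho)=\Ot(T^{-3/2-\delta})$. The shift in the definition of $\psi$ therefore cancels the term $b_1\rho$. This proves \eqref{eq:psi} with an extra error $O(|g-\bar g|)$.

Now $D$ and $\Delta\psi$ are $\Ot(1/T)$, and $\Delta\alpha_t=O(T^{-2})$. Taylor expansion gives the following increments, each up to an error $\Ot(T^{-2-\delta}+T^{-1/2}|g-\bar g|)$:
\[
\Delta\!\int_0^\psi\!\frac{u\,du}{\mathcal N(u)}=-\psi D-\omega_t\psi^2+\frac{ND^2}2,\qquad \Delta q=q\psi+\frac{q\psi^2}2,
\]
\[
\Delta\frac{\psi D}2=-\frac{ND^2}2+\frac{q\psi^2}2,\qquad \Delta\frac{\psi^3}{3N}=-D\psi^2 .
\]
Their sum is $\alpha_t\psi+(\alpha_t-\omega_t)\psi^2$, which is the main term of \eqref{eq:E}.

The crude bound on $g-\bar g$ already yields $\Delta(\mathcal E/\alpha_t)=\psi+\Ot(1/T)$. Since $\mathcal E/\alpha_t=\Ot(1)$, the sum of $\psi$ over any time interval is $\Ot(1)$. The same is then true of $\phi-\phi_*$.

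Return to \eqref{eq:dev}. The bracket equals $2\phi_*\bar z_k-b_k+\Ot(\varepsilon_kT^{-1/2}+\iota)$. The sequence $j\mapsto(1-2\sigma_k)^{t-1-j}(2\phi_*\bar z_{j,k}-b_k)$ is a product of two monotone sequences, so its size and total variation are $\Ot(\varepsilon_k+\iota)$. Summation by parts gives $\epsilon_k=\Ot(\varepsilon_k\sigma_k+\iota m_k)$. Combined with the first bound, this gives
\[
\epsilon_k=\Ot\big(\varepsilon_kT^{-1/2}\min(1,\sigma_k\sqrt T)+\iota m_k\big).
\]
By \eqref{eq:sums} with $n=\sqrt T$, we get $g-\bar g=\Ot(T^{-3/2-\gamma/2}+\iota)=\Ot(T^{-3/2-\delta})$, as required.
\end{proof}

Define
\[
U=\frac{\mathcal E}{2\alpha_t}=\frac{\psi^2}{4N\alpha_t}+\frac q{2\alpha_t}+\Ot(T^{-1/2}),\qquad M=Xe^{-U},\qquad \Lambda=-\log(TM^2).
\]
The variable $M$ measures the smallest amplitude reached in the current cycle. Unlike $\log q$, it is regular at $X=0$. Equation \eqref{eq:E} gives $\Delta U=\psi/2-\beta_t+\Ot(T^{-1-\delta})$, where
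\[
\beta_t=-\frac{7\alpha_t-Z_t}{16\alpha_t}\psi^2+U\frac{\Delta\alpha_t}{\alpha_t}=\Ot(1/T).
\]
The factor $\phi^2-1=e^{\psi^0/2}$ in \eqref{eq:X} cancels against $e^{-\psi/2}$, and
\begin{equation}\label{eq:M}
M'=\big(1+\beta_t+\Ot(T^{-1-\delta})\big)M+\iota w_t\big(\tilde\xi_t+\Ot(T^{-3/4-\delta})\big),\qquad w_t=\phi\,e^{-U-\psi/2}\le2 .
\end{equation}
The weight $w_t$ is determined before $\xi_t$ is drawn. From $q=M^2e^{2U}$ we also obtain
\begin{equation}\label{eq:level}
\frac{\psi^2}{2N\alpha_t}+\frac q{\alpha_t}-\log\frac q{\alpha_t}=\Lambda+O(1).
\end{equation}

\subsection{Ramps and spikes}\label{app:cycles}

Let $\Lambda_*=(2A-2)\log T$. We also stop the run if $\Lambda$ falls below $\frac12\Lambda_*\min_{[\tau_0,\tau_1+1]}\Theta$. By \eqref{eq:entry}, $\Lambda_{t_0}\ge(1-o(1))\Lambda_*$.

Call a maximal interval with $q\le\alpha_t/\log T$ a \emph{ramp}, and an interval between ramps a \emph{spike}. The time $t_0$ lies on a ramp. On ramps, \eqref{eq:psi} gives
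\begin{equation}\label{eq:ramp}
\Delta\psi=(1+o(1))N\alpha_t .
\end{equation}
At the start and end of a spike, \eqref{eq:level} gives $\psi^2=2N\alpha_t(\Lambda+O(\log\log T))$. By \eqref{eq:q}, $\psi$ is positive at the start and negative at the end. Every ramp therefore lasts at least $c'\sqrt{T\log T}$ steps. Put $S=\iota T^{1/4}$.

\begin{lemma}\label{lem:ramp}
There is a constant $C$ such that, with probability $1-o(1)$, no ramp before the stopping time continues for more than $C\sqrt{T\log T}$ steps after $\psi$ becomes nonnegative.
\end{lemma}

\begin{proof}
Let $s$ be the first step of a ramp with $\psi\ge0$, and condition on the past at time $s$. Suppose that $|X|\ge1/T$ at some step of the ramp at or after $s$. The additive terms in \eqref{eq:X} over the next $\Ot(\sqrt T)$ steps have total size $\Ot(\iota\sqrt T)=o(1/T)$. So $|X|$ grows by at least half of the factor $\exp(\frac12\sum\psi)$. By \eqref{eq:ramp}, the ramp ends within $O(\sqrt{T\log T})$ further steps.

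It remains to bound the probability that $|X|<1/T$ on all of $[s,s']$, where $s'=s+\lceil C_1\sqrt{T\log T}\rceil$. Let $\bar\psi$ solve \eqref{eq:psi} from $\bar\psi_s=\psi_s$, with $q$ and the error term deleted. Let $\bar\phi=(1+e^{\bar\psi/2})^{1/2}$ and $\Pi_t=\exp(\frac12\sum_{s\le j<t}\bar\psi_j)\ge1$. These are determined at time $s$. The sum
\[
\Xi=\iota\sum_{s\le j<s'}\bar\phi_j\tilde\xi_j/\Pi_{j+1}
\]
is conditionally Gaussian, with variance $\asymp\iota^2\sqrt T=S^2$. Except with probability $O(T^{-2})$, all its partial sums are $\Ot(S)$.

On the event in question, $q\le T^{-2}$, and so $\psi-\bar\psi=\Ot(T^{-1-\delta})$ on $[s,s']$. We may therefore replace $\phi$ by $\bar\phi$ in \eqref{eq:X}. This gives
\[
X_{s'}/\Pi_{s'}=X_s+\Xi+\Ot(T^{-1/2-\delta})(|X_s|+S).
\]
For large $C_1$, the left side is at most $S/T$ in absolute value. This forces $X_s=\Ot(S)$, and then $X_s+\Xi=\Ot(T^{-1/2-\delta}S)$. The conditional probability of this is $\Ot(T^{-1/2-\delta})$. There are $O(\sqrt T)$ ramps, so a union bound finishes the proof.
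\end{proof}

Our last stopping rule is the failure of the conclusion of Lemma~\ref{lem:ramp}. Let $t_n$ be the start of the $n$th spike, and let $M_n$ and $\Lambda_n$ be the values at that time. Put $W_n=(2N\alpha_{t_n}\Lambda_n)^{1/2}$. By Lemma~\ref{lem:ramp}, \eqref{eq:ramp} and \eqref{eq:level}, we have $\Lambda_n\asymp\log T$ and $\psi_{t_n}=(1+o(1))W_n$.

\textbf{Spikes are short.}
During a spike $1/|X|=\Ot(\sqrt T)$, so \eqref{eq:M} changes $\Lambda$ by $\Ot(1/T)$ per step. While $q\le\alpha_t\Lambda/4$, equation \eqref{eq:level} gives $|\psi|\ge W_n/2$. In this range $\psi$ keeps its sign, and $\log q$ moves monotonically at speed $\asymp W_n$ across an interval of length $O(\log\log T)$. While $q>\alpha_t\Lambda/4$, the variable $\psi$ decreases at speed $\asymp W_n^2$ across an interval of length $O(W_n)$. The trajectory can leave this second range only with $\psi<0$. Hence the spike lasts $O(\log\log T/W_n)=o(\sqrt T)$ steps. Throughout it $|\psi|\le(1+o(1))W_n$, and it ends with $\psi=-(1+o(1))W_n$.

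By \eqref{eq:ramp}, $\psi$ then rises linearly to $(1+o(1))W_{n+1}$. Thus $\psi^2$ and $q$ are always $O(\log T/T)$, and \eqref{eq:region} is not violated. With \eqref{eq:q} and \eqref{eq:ref}, this proves parts (i) and (ii) of Result~\ref{res:main} up to the stopping time for $\Lambda$. It also gives
\begin{equation}\label{eq:hn}
h_n^2=(1+o(1))\,4G_*\alpha(t_n/T)\,\Lambda_n/T .
\end{equation}

\subsection{The map from one cycle to the next}

Let $\kappa=(\log T)^{3/2}T^{-1/2}$. There are $O(\sqrt{T/\log T})=O(\kappa^{-1}\log T)$ cycles. We have $|\beta_t|\le C\log T/T$, so a spike contributes $o(\kappa)$ to $\sum\beta_t$. On a ramp, \eqref{eq:ref} and $N=8G_*$ give
\[
\beta_t=-\frac{\psi^2}{4N\alpha_t}\cdot\frac{3\dot\Phi(t/T)}{T}+o\Big(\frac{\log T}T\Big).
\]
The mean of $\psi^2$ along a linear ramp from $-W_n$ to $W_{n+1}$ lies between $W_n^2/3$ and $W_{n+1}^2/3$. Consequently
\[
\sum_{t_n\le t<t_{n+1}}\beta_t=B_n+o(\kappa),\qquad B_n=-\frac12\bar\Lambda_n\,\dot\Phi(t_n/T)\,\frac{t_{n+1}-t_n}T=O(\kappa),
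\]
for some $\bar\Lambda_n$ between $\Lambda_n$ and $\Lambda_{n+1}$.

Let $\chi_n=\iota\sum w_t\tilde\xi_t$ and $V_n=\iota^2\sum w_t^2$, with sums over the same cycle. On the ramp $w_t^2\asymp\exp(-\psi^2/(2N\alpha_t))$, so \eqref{eq:ramp} gives $V_n\asymp S^2$. By the exponential martingale inequality, with probability $1-o(1)$ all partial sums of all the $\chi_n$ are $\Ot(S)$. Summing \eqref{eq:M} over a cycle gives
\begin{equation}\label{eq:chain}
M_{n+1}=(1+B_n+o(\kappa))(M_n+\chi_n)+\Ot(ST^{-1/2}).
\end{equation}
Within the cycle, $|M_t|\le2|M_n|+\Ot(S)$. The same bound on the first ramp, together with \eqref{eq:entry}, gives $M_1=\Ot(\iota\sqrt T)$.

We shall apply the following consequence of Taylor's formula twice. For a smooth function $u$,
\begin{equation}\label{eq:ito}
u(M_n+\chi_n)-u(M_n)=\tfrac12u''(M_n)V_n+u'(M_n)\chi_n+\tfrac12u''(M_n)(\chi_n^2-V_n)+\Ot(S^3\|u'''\|_\infty).
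\end{equation}
Here primes on $u$ are derivatives. The $t_n$ are stopping times, so the second and third terms sum to martingales. Up to the stopping time, their predictable quadratic variations are $O(\kappa^{-1}S^2\|u'\|_\infty^2\log T)$ and $\Ot(\kappa^{-1}S^4\|u''\|_\infty^2)$.

\subsection{The reflecting barrier}

\begin{lemma}\label{lem:reflect}
In probability and uniformly in $n$, we have $\min(\Lambda_n,\Lambda_*)/\Lambda_*=\Theta(t_n/T)+o(1)$. With probability $1-o(1)$, the run is not stopped.
\end{lemma}

\begin{proof}
Fix $K\ge1$. Put $R_1^2=KS^2/\kappa$ and $u(M)=\log(M^2+R_1^2)$. Since $-\log(TR_1^2)=\Lambda_*+O(\log\log T)$,
\[
\Theta_n:=\min(\Lambda_n,\Lambda_*)/\Lambda_*=-\big(u(M_n)+\log T\big)/\Lambda_*+o(1).
\]
The $j$th derivative of $u$ is $O(R_1^{-j})$. So the martingales in \eqref{eq:ito} are $O(\sqrt{\log T})$ in probability, uniformly in $n$, and the Taylor remainder is $o(\kappa)$. By \eqref{eq:chain}, up to errors whose partial sums are $o(\log T)$,
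\begin{equation}\label{eq:drift}
u(M_{n+1})-u(M_n)=\frac{2B_nM_n^2}{M_n^2+R_1^2}+V_n\frac{R_1^2-M_n^2}{(M_n^2+R_1^2)^2}.
\end{equation}
The right side is $O(\kappa)$. Hence the stopped paths $t_n/T\mapsto\Theta_n$ are tight. Every subsequential limit $\hat\Theta$ is Lipschitz, positive and at most $1$, and $\hat\Theta(\tau_0)=1$. Before the limiting stopping time it has two further properties.

\emph{Where $\hat\Theta<1$, it solves $d\hat\Theta/d\tau=\dot\Phi\hat\Theta$.} There $M_n^2/R_1^2$ exceeds a positive power of $T$. So the right side of \eqref{eq:drift} is $2B_n+o(\kappa)$, and $\bar\Lambda_n=(1+o(1))\Lambda_n$.

\emph{Where $\dot\Phi<0$, it is strictly decreasing.} On a compact interval with $\dot\Phi<0$ we have $B_n\ge c'\kappa$. If $M_n^2\le R_1^2/2$, the first term of \eqref{eq:drift} is nonnegative and the second is at least $c''\kappa/K$. Otherwise the first term is at least $2c'\kappa/3$ and the second is at least $-C\kappa/K$. For large $K$, the right side is therefore bounded below by a positive multiple of $\kappa$. We may choose $K$ according to the interval, because $\Theta_n$ does not depend on it.

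By the second property, $\dot\Phi\ge0$ almost everywhere on $\{\hat\Theta=1\}$. The derivative of $\hat\Theta$ vanishes almost everywhere on this set. Thus $\Phi-\log\hat\Theta$ is nondecreasing, is at least $\Phi$, starts at $\Phi(\tau_0)$, and increases only where it equals $\Phi$. These properties characterize the running maximum of $\Phi$, so $\hat\Theta=\Theta$.

Finally, $|M_t|\le2|M_n|+\Ot(S)$ within each cycle. So $\Lambda_t\ge(\min\Theta-o(1))\Lambda_*$ up to and including the stopping time, and the stopping rule for $\Lambda$ is not triggered.
\end{proof}

It remains to show that $\Lambda_n$ rarely exceeds the barrier.

\begin{lemma}\label{lem:occ}
For every $\theta\in(0,\frac18)$, with probability $1-o(1)$ only $\Ot(T^{1/2-\theta})$ indices $n$ satisfy $|M_n|\le R_2:=R_1T^{-\theta}$, where $K=1$.
\end{lemma}

\begin{proof}
Take the bounded function $u(M)=\arctan\big(\sqrt{M^2+R_2^2}/R_1\big)$. Direct differentiation gives
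\[
|u'|\le\frac1{R_1},\qquad |Mu'|\le1,\qquad
\frac{c'\,\mathbf 1_{|M|\le R_2}}{R_1R_2}-\frac C{R_1^2}\le u''\le\frac C{R_1R_2},\qquad |u'''|\le\frac C{R_1R_2^2}.
\]
By \eqref{eq:chain}, $u(M_{n+1})=u(M_n+\chi_n)+O(\kappa)$. Now sum \eqref{eq:ito} over all cycles. The martingales are $\Ot(1)$ with probability $1-o(1)$, and the remainders sum to $\Ot(T^{2\theta-1/4})$. The negative part of $u''$ contributes $O(\log T)$. Hence
\[
\#\{n:|M_n|\le R_2\}\cdot\frac{S^2}{R_1R_2}=\Ot(1).
\]
Since $R_1R_2/S^2=T^{-\theta}/\kappa$, the claim follows.
\end{proof}

The total number of cycles is $\asymp\sqrt{T/\log T}$, and $\theta$ is arbitrarily small. So Lemmas~\ref{lem:reflect} and~\ref{lem:occ} give $\Lambda_n=(1+o(1))\,\Theta(t_n/T)\,\Lambda_*$ for all but a vanishing fraction of the indices. Substituting this into \eqref{eq:hn} gives $h_n=(1+o(1))h(t_n/T)$. By part (ii), $t_{n+1}-t_n=(1+o(1))\,T(h_n+h_{n+1})/(4G_*\alpha(t_n/T))$, which gives the period. This proves part (iii) and completes the proof of Result~\ref{res:main}. \qed

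\end{document}
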